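# A Short Proof of the KL Guarantee for Approximate Co-Sufficient Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate co-sufficient sampling redraws a dataset given an efficient estimator, with a plug-in value standing in for the unknown parameter. The main distributional theorem of Awan and Cai says that the expected KL divergence caused by this substitution tends to zero. Their proof computes the Fisher information of the estimator.

We give a short proof that avoids this computation. The divergence between two nearby sampling distributions equals, in the limit, the divergence between the estimator's two normal limit laws. By lower semicontinuity, nothing is left for the conditional distributions. A Taylor expansion then recovers the full error bound. Two conditions used tacitly in the original argument are made explicit, and counterexamples show that neither can be omitted.

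**Keywords:** Asymptotic Sufficiency, Relative Entropy, Regular Estimator, Indirect Inference

## 1 Introduction

Let $\underline X=(X_1,\dots,X_n)$ be an i.i.d. sample from $f_\theta$, and let $T$ be an efficient estimator of $\theta$. Unless $T$ is sufficient, the conditional distribution $f^n_\theta(\cdot\mid T)$ of the sample depends on $\theta$. Resampling therefore requires a plug-in value $\eta$, at the cost

$$D_n(\eta)=\mathbb E_\theta\,\mathrm{KL}\big(f^n_\theta(\cdot\mid T)\,\|\,f^n_\eta(\cdot\mid T)\big).$$

**Approximate Co-sufficient Sampling:** The main distributional result of Awan and Cai [AC] has two parts. Their Theorem 4.2 bounds the divergence between the real and resampled data, by way of $D_n(\theta_n)$, by

$$o(n)\|\theta_n-\theta\|^2+O(n)\|\theta_n-\theta\|^3.$$

Their Theorem 4.5 concludes that $D_n(\theta^*)=o_p(1)$ when $\theta^*$ is chosen by indirect inference. The bound also appears in the preprint of Awan and Cai [2025], and we know of no independent proof. Barber and Janson [2022] obtain a related total variation bound for a perturbed maximum likelihood estimator.

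**Information Loss:** The asymptotic sufficiency of efficient estimators goes back to Le Cam [1956], and the use of divergence to measure insufficiency goes back to Kullback and Leibler [1951]. Pollard [2013] discusses the corresponding loss of Fisher information.

The proof in [AC] passes from the first kind of loss to the second. It establishes two score identities for the density of $T$. It then bounds the Fisher information of $T$ above by the inequality of Zamir [1998], and below by the Cramér–Rao inequality and a matrix inversion.

**Our Contributions:** We keep the decomposition of $D_n$ and the Taylor expansions of [AC], and remove all of the steps just listed. They are replaced by one use of Jensen's inequality, in the form of Donsker and Varadhan [1975]. This is the familiar argument that KL divergence is lower semicontinuous under weak convergence [Posner, 1975]. It needs no moments of $T$. It also shows that the smoothness assumption (R4) on the density of $T$ is unnecessary for convergence to zero, and enters only in the error bound.

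We obtain the full conclusions of both theorems, in every dimension and for randomized estimators. However, both are false under a literal reading of the printed hypotheses, so two points need care.

1. Efficiency must be understood in the usual regular sense of Hájek [1970]. The moment conditions that the original Cramér–Rao step relies on imply this. With only the pointwise definition printed in [AC], we prove regularity at almost every $\theta$, and show that the bound can fail at an exceptional point.
2. The rate $\theta^*-\theta=O_p(n^{-1/2})$ is obtained in [AC] by inserting a random parameter into a statement about fixed parameters. We prove it under either a uniformity or a Lipschitz condition, and show that the theorem can fail when neither is imposed.

The separate theorem of [AC] on their one-step algorithm is not treated here. We use no result of [AC].

**Organization:** Sections 2 and 3 fix the notation and the sampling scheme. Section 4 states the results, numbered to match [AC] where they correspond. Section 5 gives the two counterexamples, and Section 6 concludes. The proofs are in Section 7.2.

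## 2 Background and notation

Let $\{f_\eta:\eta\in\Theta\subset\mathbb R^p\}$ be densities with respect to a measure $\mu$. We reserve $\theta$ for the true parameter. The log-likelihood is $\ell(\eta)=\sum_i\log f_\eta(X_i)$, and $I(\eta)$ is the Fisher information of one observation. Norms are Euclidean for vectors and operator norms for matrices.

The estimator $T=\hat\theta(\underline X)$ may be randomized, through a kernel that does not depend on the parameter. Its density under $\eta$ is $g_{\eta,n}$. As in [AC], we take the conditional distributions $f_\eta^n(\cdot\mid T)$ to exist, which is automatic on a standard Borel sample space. We write $Z_n=\sqrt n(T-\theta)$.

Call $T$ *pointwise efficient* at $\theta$ if $Z_n\xrightarrow{d}N(0,I^{-1}(\theta))$ under $\theta$. Call it *regular efficient* at $\theta$ if

$$\sqrt n(T-\theta_n)\xrightarrow{d}N(0,I^{-1}(\theta))\quad\text{under }\theta_n,\ \text{ whenever }\theta_n=\theta+O(n^{-1/2}).\tag{E}$$

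## 3 Methodology

The sampler treats each observation as a function of the parameter and a random seed.

**Assumption 3.1.** (R0) There are a seed distribution $P$ and measurable maps $X_\eta$ such that $X_\eta(\omega)\sim f_\eta$ when $\omega\sim P$.

Draw i.i.d. seeds $\omega_1,\dots,\omega_n$ independently of the data, and put

$$\Phi_n(\eta)=\hat\theta\big(X_\eta(\omega_1),\dots,X_\eta(\omega_n)\big).$$

Any randomization in $\hat\theta$ is drawn once and held fixed along with the seeds. Following Engen and Lillegård [1997] and Lindqvist and Taraldsen [2005], the sampler selects the $\theta^*\in\Theta$ for which

$$\Phi_n(\theta^*)=T.\tag{1}$$

For fixed $\eta$, the variables $X_\eta(\omega_i)$ are i.i.d. from $f_\eta$. Their distribution given $\Phi_n(\eta)=t$ is therefore $f_\eta^n(\cdot\mid t)$. The divergence in [AC, Theorem 4.5] holds $\theta^*$ fixed inside all expectations, as the authors explain after its statement. It is thus exactly the random variable $D_n(\theta^*)$.

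## 4 Main results

### 4.1 Distributional results

We treat deterministic plug-in values first, and then the solution of Equation (1).

**Assumption 4.1.**

(R1) The parameter $\theta$ lies in an open ball $B\subset\Theta$, and all the $f_\eta$ are positive on the same set.

(R2) The map $\eta\mapsto f_\eta(x)$ is three times differentiable on $B$. Uniformly over $B$, its first and second partial derivatives are dominated by a $\mu$-integrable function. The third partial derivatives of $\log f_\eta(x)$ are dominated by a function $H(x)$ with $\mathbb E_\eta H(X_1)<\infty$ for each $\eta\in B$.

(R3) The matrix $I(\eta)$ is finite and positive definite on $B$.

(R4) The map $\eta\mapsto\log g_{\eta,n}(t)$ is three times differentiable on $B$. Its third partial derivatives are dominated by $nG(t)$, where $\sup_n\mathbb E_\theta G(T)<\infty$.

**Theorem 4.2.** *Assume (R1)–(R3) and (E). For $\eta\in B$, draw $\underline Y\sim f^n_\eta(\cdot\mid T)$. Then $\mathrm{KL}(\underline X\|\underline Y)\le D_n(\eta)$, and the following hold.*

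1. *If $\theta_n=\theta+O(n^{-1/2})$, then $D_n(\theta_n)\to0$.*
2. *If (R4) also holds, there are constants $\varepsilon_n\to0$ and $C<\infty$ such that, for all $n$ and all $\eta\in B$,*
$$D_n(\eta)\le\varepsilon_n\,n\|\eta-\theta\|^2+Cn\|\eta-\theta\|^3.$$

**Remark 4.3 (Reading the Assumptions).** We state (R2) and (R4) as they are used in the proof in [AC]. That proof bounds the third derivatives of $\log f_\eta$, although the printed (R2) omits the logarithm. It also treats $\mathbb E_\theta G(T)$ as bounded in $n$.

Its expansions likewise require $\eta\in B$. Since $D_n(\eta)\le n\,\mathrm{KL}(f_\theta\|f_\eta)$, part 2 extends to all of $\Theta$, with a larger $C$, whenever $\sup_{\eta\in\Theta}\mathrm{KL}(f_\theta\|f_\eta)<\infty$.

To locate $\theta^*$, we need some control of $\Phi_n$ across parameter values.

(R5) At least one of the following holds:

- (a) $\sup_{\eta\in\Theta}\|\Phi_n(\eta)-\eta\|=O_p(n^{-1/2})$;
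- (b) $\Phi_n$ is Lipschitz on $B$, with a constant that is $O_p(1)$.

Condition (a) is the uniform reading of the step in the proof of [AC, Lemma 4.4]. Condition (b) is a smoothness alternative that presupposes no rate of convergence. It holds, for instance, when $T$ is a Lipschitz function of $n^{-1}\sum_i s(X_i)$ and $\eta\mapsto s(X_\eta(\omega))$ has an integrable Lipschitz constant.

**Lemma 4.4.** *Assume (R0)–(R3), (R5) and (E), and that Equation (1) almost surely has a unique solution. Then $\theta^*=\theta+O_p(n^{-1/2})$.*

**Theorem 4.5.** *Assume (R1)–(R3) and (E). Then*
$$D_n(\theta^*)=o_p(1)$$
*for every random $\theta^*=\theta+O_p(n^{-1/2})$. In particular, this holds for the solution of Equation (1) under the conditions of Lemma 4.4.*

### 4.2 The efficiency condition

The next result is not used in the proofs of the theorems. It compares (E) with the hypotheses of [AC].

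**Proposition 4.6.** *Assume (R1)–(R3).*

1. *If $T$ is pointwise efficient throughout $B$, then (E) holds at Lebesgue-almost every $\theta\in B$.*
2. *If $T$ is pointwise efficient at $\theta$, $n\operatorname{Var}_\theta(T)\to I^{-1}(\theta)$, and $\operatorname{Cov}_\theta(T,\nabla\ell(\theta))$ tends to the identity matrix, then (E) holds at $\theta$.*

The covariance in part 2 is the derivative of the mean of $T$ that appears in the Cramér–Rao inequality. The two limits are those on which the Cramér–Rao step in [AC] relies, so (E) covers the estimators to which that step applies.

## 5 Examples

Both examples take $f_\eta=N(\eta,1)$, $\Theta=[-2,2]$, $B=(-2,2)$ and $\theta=0$. The seeds are standard normal and $X_\eta(\omega)=\eta+\omega$. Conditions (R0)–(R3) hold.

We need to store two numbers in one. For each integer $k$, map the strip $[k/n,(k+1)/n)\times\mathbb R$ onto $[k/n,(k+1)/n)$ by a Borel isomorphism. This gives a Borel isomorphism $c_n:\mathbb R^2\to\mathbb R$ with $|c_n(x,a)-x|\le1/n$.

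The estimators below are real valued. To make them $\Theta$-valued, compose with a strictly increasing map $\mathbb R\to\Theta$ that fixes $[-2+1/n,\,2-1/n]$. This does not affect the conditioning, Equation (1), or the limit laws on $B$.

### 5.1 Pointwise efficiency is not enough

We use a threshold, as in Hodges' estimator. Let $S_k=X_1+\dots+X_k$ and $m=\lceil n/2\rceil$. Put $\tau=m$ if $|S_m|\le n^{3/4}$ and $\tau=n$ otherwise, and define

$$T=c_n\big(S_\tau/\sqrt{\tau n},\ \tau\big).$$

With probability tending to one, $\tau=m$ under $\eta=0$, and $\tau=n$ under each fixed $\eta\ne0$. Hence $\sqrt n(T-\eta)\xrightarrow{d}N(0,1)$ for every $\eta$.

Observing $T$ is equivalent to observing $(\tau,S_\tau)$. The event $\{\tau=k\}$ depends only on $X_1,\dots,X_k$, so

$$g_{\eta,n}(T)/g_{0,n}(T)=\exp(\eta S_\tau-\tau\eta^2/2).$$

Thus (R4) holds with $G=0$. By symmetry $\mathbb E_0S_\tau=0$, and Equation (3) below gives

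$$D_n(\eta)=\tfrac12(n-\mathbb E_0\tau)\,\eta^2,\qquad\text{so that}\qquad D_n(n^{-1/2})\to\tfrac14.$$

Here $T$ is the same deterministic function of $\underline X$ and of $\underline Y$, so $\mathrm{KL}(\underline X\|\underline Y)=D_n(\eta)$. This contradicts the literal statement of [AC, Theorem 4.2].

### 5.2 A unique solution is not enough

For $n\ge3$, let $W=S_{n-1}/(n-1)$ and $A=X_1-X_2$. These are independent, and the distribution of $A$ is free of $\eta$. Choose a Cantor set $K\subset[1,3/2]$ of measure zero and a Borel isomorphism $\kappa:K\to\mathbb R$. Define

$$T=\begin{cases}\kappa(w)&\text{if }W\in w+4\mathbb Z\text{ for some }w\in K,\\ c_n(W,A)&\text{otherwise.}\end{cases}$$

The first case has probability zero under every $\eta$. Consequently (E) holds, (R4) holds with $G=0$, and Equation (3) gives

$$D_n(\eta)=n\eta^2/2-(n-1)\eta^2/2=\eta^2/2.$$

The simulated sample has $W=\eta+\bar\omega$ and $A=\omega_1-\omega_2$, where $\bar\omega$ is the mean of the first $n-1$ seeds. Almost surely $\omega_1-\omega_2\ne X_1-X_2$, so Equation (1) can be solved only through the first case. Its solutions are the points of $\kappa^{-1}(T)-\bar\omega+4\mathbb Z$ in $\Theta$, and almost surely there is exactly one.

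When $|\bar\omega|<1/2$, this solution exceeds $1/2$. Hence $\mathbb P(D_n(\theta^*)>1/8)\to1$, which contradicts the literal statement of [AC, Theorem 4.5].

## 6 Discussion

The proof needs only a lower bound on the divergence that $T$ retains, and weak convergence supplies a bound in that direction. The error bound then follows because a quadratic form is determined by its values at any single scale, here $n^{-1/2}$.

Like the original, Theorem 4.5 compares conditional distributions with the plug-in value held fixed. The unconditional distribution of the sampler's output is a different object, because $\theta^*$ depends on the seeds [Lindqvist and Taraldsen, 2005]. We make no claim about it.

## References

J. Aitchison and S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics*, 29(3):813–828, 1958.

[AC] J. Awan and Z. Cai. Approximate co-sufficient sampling for goodness-of-fit tests and synthetic data. Preprint.

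J. Awan and Z. Cai. One step to efficient synthetic data. *Statistica Sinica*, 35:539–561, 2025. Preprint arXiv:2006.02397.

R. R. Bahadur. On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics*, 35(4):1545–1552, 1964.

R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50(5):2514–2544, 2022.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

S. Engen and M. Lillegård. Stochastic simulations conditioned on sufficient statistics. *Biometrika*, 84(1):235–240, 1997.

J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:323–330, 1970.

S. Kullback and R. A. Leibler. On information and sufficiency. *Annals of Mathematical Statistics*, 22(1):79–86, 1951.

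L. Le Cam. On the asymptotic theory of estimation and testing hypotheses. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1956.

B. H. Lindqvist and G. Taraldsen. Monte Carlo conditioning on a sufficient statistic. *Biometrika*, 92(2):451–464, 2005.

D. Pollard. A note on insufficiency and the preservation of Fisher information. *IMS Collections*, 9:266–275, 2013.

E. C. Posner. Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 21(4):388–391, 1975.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 2000.

R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, 44(3):1246–1250, 1998.

## 7 Supplementary materials

### 7.1 Background on divergence and likelihood ratios

KL divergence is nonnegative, and it does not increase when the same measurable map is applied to both distributions. If $Q_0,Q_1$ are mutually absolutely continuous and $\varphi$ is bounded and measurable, then

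$$\mathrm{KL}(Q_0\|Q_1)\ge\mathbb E_{Q_0}\varphi-\log\mathbb E_{Q_1}e^{\varphi}.\tag{DV}$$

This is Jensen's inequality applied to $\mathbb E_{Q_0}\log(e^\varphi\,dQ_1/dQ_0)$.

Proposition 4.6 alone uses Le Cam's third lemma [van der Vaart, 2000, Example 6.7]. Suppose that under $Q_{0,n}$ the pair $(Z_n,\log dQ_{1,n}/dQ_{0,n})$ has a jointly normal limit, with means $(0,-\sigma^2/2)$, variances $(\Sigma,\sigma^2)$ and covariance $c$. The lemma states that $Z_n\xrightarrow{d}N(c,\Sigma)$ under $Q_{1,n}$.

### 7.2 Proofs and technical lemmas

Throughout, $I=I(\theta)$.

*Proof of Theorem 4.2.* By (R2), we may differentiate $\int f_\eta\,d\mu=1$ twice under the integral. This gives $\mathbb E_\theta\nabla\log f_\theta=0$ and $\mathbb E_\theta\nabla^2\log f_\theta=-I$. For $\theta+u\in B$, Taylor's theorem then shows that $\log(f_\theta/f_{\theta+u})(X_1)$ is integrable, with

$$\mathrm{KL}(f_\theta\|f_{\theta+u})=\tfrac12u^\top Iu+O(\|u\|^3).\tag{2}$$

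Fix $\eta\in B$. The likelihood ratios of $(\underline X,T)$ and of $T$ are

$$L=e^{\ell(\eta)-\ell(\theta)}\qquad\text{and}\qquad\bar L=\mathbb E_\theta[L\mid T]=\frac{g_{\eta,n}(T)}{g_{\theta,n}(T)}.$$

The variable $\log\bar L$ is integrable, since it lies between $\mathbb E_\theta[\log L\mid T]$ and $\bar L$. By Bayes' formula, $f_\eta^n(\cdot\mid T)$ has density $L/\bar L$ with respect to $f_\theta^n(\cdot\mid T)$. Therefore

$$0\le D_n(\eta)=\mathbb E_\theta\log(\bar L/L)=n\,\mathrm{KL}(f_\theta\|f_\eta)-\mathrm{KL}(g_{\theta,n}\|g_{\eta,n}).\tag{3}$$

The divergence between $(\underline X,T)$ and $(\underline Y,T)$ is also $D_n(\eta)$. Discarding $T$ gives $\mathrm{KL}(\underline X\|\underline Y)\le D_n(\eta)$.

*Part 1.* Passing to subsequences, we may assume $\sqrt n(\theta_n-\theta)\to h$. By (2),

$$n\,\mathrm{KL}(f_\theta\|f_{\theta_n})\to\tfrac12h^\top Ih.$$

By (E), $Z_n$ converges in distribution to $N_0=N(0,I^{-1})$ under $\theta$, and to $N_h=N(h,I^{-1})$ under $\theta_n$. Let

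$$\varphi(z)=\log\frac{dN_0}{dN_h}(z)=\tfrac12h^\top Ih-h^\top Iz,$$

and let $\varphi_k$ be $\varphi$ clipped to $[-k,k]$. Since $\varphi_k$ is bounded and continuous, (DV) applied to $\varphi_k(Z_n)$ gives

$$\liminf_n\mathrm{KL}(g_{\theta,n}\|g_{\theta_n,n})\ge\int\varphi_k\,dN_0-\log\int e^{\varphi_k}\,dN_h.$$

As $k\to\infty$, the right side tends to $\tfrac12h^\top Ih$ by dominated convergence, because $|\varphi_k|\le|\varphi|$ and $e^{\varphi_k}\le1+e^\varphi$. Now (3) gives $D_n(\theta_n)\to0$.

*Part 2.* As a function of $u=\eta-\theta$, the variable $\log(\bar L/L)$ vanishes at $0$. Its third partial derivatives are dominated by $\sum_iH(X_i)+nG(T)$. By Taylor's theorem, it is a linear form in $u$, plus a quadratic form in $u$, plus a remainder of $L^1$ norm at most $Cn\|u\|^3$. Here $C$ depends on neither $n$ nor $u$.

Adding and subtracting the expansions at $u$ and $-u$, for small $u$, shows that both forms are integrable. Taking expectations, we get a vector $a_n$ and a symmetric matrix $M_n$ such that

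$$\big|D_n(\theta+u)-a_n^\top u-n\,u^\top M_nu\big|\le Cn\|u\|^3\qquad(\theta+u\in B).\tag{4}$$

Since $D_n\ge0$, letting $u\to0$ in each direction forces $a_n=0$. For fixed $h$, taking $u=h/\sqrt n$ and using part 1 gives

$$h^\top M_nh=D_n(\theta+h/\sqrt n)+O(n^{-1/2})\to0.$$

This holds for every $h$, so $M_n\to0$ by polarization. The bound follows from (4) with $\varepsilon_n=\|M_n\|$. ∎

*Proof of Lemma 4.4.* Under (R5)(a), we have $\theta^*-T=\theta^*-\Phi_n(\theta^*)=O_p(n^{-1/2})$, and $T-\theta=O_p(n^{-1/2})$ by (E).

Under (R5)(b), we locate the root with a fixed point argument, in the manner of Aitchison and Silvey [1958]. Set

$$e_n(h)=\sqrt n\big(\Phi_n(\theta+h/\sqrt n)-\theta\big)-h.$$

Equation (1) at $\theta+h/\sqrt n$ reads $h=Z_n-e_n(h)$. By (E), $Z_n$ and each $e_n(h)$ have the same limit law, that of $Z\sim N(0,I^{-1})$.

Fix $\delta>0$. Choose $\lambda>0$ so that, for large $n$, $e_n$ is $\lambda$-Lipschitz with probability at least $1-\delta$. Choose a $1/(3\lambda)$-net $v_1,\dots,v_k$ of the closed unit ball. Then choose $R$ with $(k+1)\,\mathbb P(\|Z\|\ge R/3)\le\delta$.

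With probability at least $1-2\delta-o(1)$, the map $e_n$ is $\lambda$-Lipschitz and all of $Z_n,e_n(Rv_1),\dots,e_n(Rv_k)$ have norm at most $R/3$. On this event,

$$\|Z_n-e_n(h)\|\le\frac R3+\frac R3+\lambda\cdot\frac R{3\lambda}=R\qquad\text{for all }\|h\|\le R.$$

By Brouwer's theorem, the continuous map $h\mapsto Z_n-e_n(h)$ has a fixed point in this ball. By uniqueness, the fixed point is $\sqrt n(\theta^*-\theta)$. ∎

*Proof of Theorem 4.5.* For each $R$, the supremum of $D_n(\eta)$ over $\|\eta-\theta\|\le R/\sqrt n$ tends to zero. Otherwise some sequence would violate part 1 of Theorem 4.2. Hence, for each $\delta>0$,

$$\limsup_n\mathbb P\big(D_n(\theta^*)>\delta\big)\le\limsup_n\mathbb P\big(\sqrt n\|\theta^*-\theta\|>R\big).$$

The right side tends to zero as $R\to\infty$. ∎

*Proof of Proposition 4.6.* Passing to subsequences, it suffices to check (E) when $\sqrt n(\theta_n-\theta)\to h$. Put $\Delta_n=n^{-1/2}\nabla\ell(\theta)$. Under $\theta$, we have $\Delta_n\xrightarrow{d}N(0,I)$, and Taylor's theorem with the law of large numbers gives

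$$\ell(\theta_n)-\ell(\theta)=h^\top\Delta_n-\tfrac12h^\top Ih+o_p(1).\tag{5}$$

*Part 1.* This is a version of the classical principle that irregularity is confined to a null set; see Bahadur [1964] and van der Vaart [2000, Section 8.6].

Let $d_n(\eta)$ be the Prokhorov distance between $N(0,I^{-1}(\eta))$ and the law of $\sqrt n(T-\eta)$ under $\eta$. The latter law is continuous in $\eta$ by Scheffé's lemma. Each $v^\top I(\eta)v$ is lower semicontinuous by Fatou's lemma. Thus $d_n$ is Borel, and $d_n\to0$ pointwise on $B$.

By the theorems of Egorov and Lusin, countably many compact sets $F\subset B$ cover almost all of $B$, on each of which $d_n\to0$ uniformly and $I(\cdot)$ is continuous. By Lebesgue's density theorem, almost every $\theta$ is a density point of such a set $F$ containing it. Fix such a $\theta$.

There are $\eta_n\in F$ with $\sqrt n(\eta_n-\theta_n)\to0$. Otherwise, along a subsequence, balls of radius $cn^{-1/2}$ about $\theta_n$ would miss $F$, contradicting density one at $\theta$. By the choice of $F$, we have $Z_n\xrightarrow{d}N(h,I^{-1})$ under $\eta_n$.

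By (5), the ratios $e^{\ell(\theta_n)-\ell(\theta)}$ and $e^{\ell(\eta_n)-\ell(\theta)}$ differ by $o_p(1)$ under $\theta$. Each is nonnegative, has mean one, and has a limit law of mean one, so each is uniformly integrable. Their difference therefore tends to zero in $L^1$. Hence $Z_n$ has the same limit under $\theta_n$ as under $\eta_n$, which is (E).

*Part 2.* The two moment limits give

$$\operatorname{Var}_\theta(Z_n-I^{-1}\Delta_n)\to I^{-1}-2I^{-1}+I^{-1}=0.$$

So $Z_n=I^{-1}\Delta_n+b_n+o_p(1)$ for constants $b_n$. Since $Z_n$ and $I^{-1}\Delta_n$ have the same limit law, $b_n\to0$. Equation (5) and Le Cam's third lemma now give $Z_n\xrightarrow{d}N(h,I^{-1})$ under $\theta_n$, which is (E). ∎
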